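# An Exponential Gap Between Nonconvex Reconstruction and Every Measurement-Independent Convex Regularizer

Claude

*Autonomous unpublished manuscript*

***Abstract*—Nonconvex methods for simultaneously sparse and low-rank matrices are motivated by lower bounds for combinations of the ℓ₁ norm and the nuclear norm. These bounds leave open whether a better convex function would suffice. This paper proves lower bounds for every convex regularizer, tractable or not, that is chosen independently of the measurement matrix. For odd s ≥ 3 and n ≥ s², an orthonormal basis of the n × n matrices is constructed with the following property. The matrices that are s-sparse in this basis and have rank below s can be recovered stably, in polynomial time, from O(log s) Gaussian measurements, whereas every such regularizer needs Ω(s) for exact recovery. At accuracy δ, the best one needs Θ(min{s, log(1/δ)}). A gap also occurs in a standard model. For signals of length n with O(k) well-separated jumps, every such regularizer needs Ω(k log(n/k)) Gaussian measurements, while a nonconvex iteration recovers each fixed signal from O(k log log(n/k)). Finally, a family of matrices of rank at most two is given that is stably identified by two entries, although convex regularization needs a constant fraction of all entries in the worst case.**

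## I. Introduction

A signal with several structures can have far fewer degrees of freedom than any one structure suggests. An important example is the model

$$\Sigma=\{\mathbf X\in\mathbb R^{n\times n}:\ \|\boldsymbol\Psi^T\mathrm{vec}[\mathbf X]\|_0\le s,\ \ \mathrm{rank}[\mathbf X]\le r\},\tag{1}$$

where $\boldsymbol\Psi$ is an orthonormal sparsifying basis. The usual way to recover a structured vector $\mathbf x\in\mathbb R^D$ from $p$ measurements $\mathbf y=\mathbf A\mathbf x$ is to solve

$$\min_{\mathbf z}\ f(\mathbf z)+\mathcal L(\mathbf A\mathbf z-\mathbf y),\tag{2}$$

with a convex regularizer $f$ and a data fidelity term $\mathcal L$.

Oymak et al. [2] showed that a combination of the norms for the individual structures gains no order of magnitude over the best single norm. On this ground Chen [1] replaced convex regularization by a nonconvex and nonseparable cost that depends on $\mathbf A$. However, the result of [2] concerns particular convex functions. For rank-one matrices with sparse factors of balanced magnitudes, an intractable norm does overcome it [3]. It is therefore conceivable that every model has a good convex regularizer, and that the only difficulty is to compute it.

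This paper shows that convexity can itself be the obstacle. The lower bounds hold for every convex $f$ that is fixed before $\mathbf A$ is drawn. The function may use complete knowledge of the model, and its tuning parameter may be chosen by an oracle. The numbers of measurements are as follows.

| Model | Measurements | Every convex regularizer, exact recovery | Nonconvex, polynomial time |
|---|---|---|---|
| (1), with a constructed $\boldsymbol\Psi$, odd $s$, $r=s-1$, $n\ge s^2$ | Gaussian | $\Omega(s)$ | $\mathcal O(\log s)$, all signals at once |
| $\mathcal O(k)$ jumps, separated by $\Omega(n/k)$ | Gaussian | $\Omega(k\log(n/k))$ | $\mathcal O(k\log\log(n/k))$, each fixed signal |
| A constructed finite set of matrices of rank at most two | Random entries | $\Omega(n^2)$ | $\mathcal O(1)$ |

In the first row, plain $\ell_1$ minimization succeeds with $\mathcal O(s\log n)$ measurements [4]. Thus no convex regularizer gains more than a logarithmic factor from the joint structure, while a nonconvex algorithm gains exponentially. In the first two rows, the failure occurs for most signals drawn from an explicit distribution that does not depend on $f$. The third row is a worst-case statement.

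Three restrictions should be stated at the outset. First, the basis in the first row is designed for the purpose, and all matrices of that model have their support in the same $s$ basis elements. No such gap is claimed for the canonical basis or for wavelets. Second, the exponential gap requires high accuracy. Section V shows that this is unavoidable for Gaussian measurements. Third, independence of $f$ and $\mathbf A$ is necessary, as also shown in Section V.

Section II reviews related work and the tools that are used. Section III proves the general lower bound and applies it to the first two models. Section IV derives the nonconvex algorithms. Section V examines the extent of the gap, and Section VI concludes.

Boldface letters denote vectors and matrices. The symbol $\|\cdot\|$ denotes the Euclidean norm, or the Frobenius norm for matrices. A Gaussian measurement matrix has independent $\mathcal N(0,1/p)$ entries, and $\mathbf g$ is a standard Gaussian vector. The positive constants $c$ and $C$ may change from line to line, and are absolute unless stated otherwise.

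## II. Background

### A. Related Work on the Limits of Convex Regularization

The lower bound of [2] was developed further for sums and maxima of given norms in [5], [6]. Chandrasekaran et al. [4] showed that atomic norms attain nearly the intrinsic dimension in many examples. Traonmilin et al. [7] posed the problem of finding the best measurement-independent convex regularizer for a given model. They proved that the $\ell_1$ norm and the nuclear norm are optimal for their models under criteria based on restricted isometries.

Lower bounds for broad classes of convex penalties were obtained by Celentano and Montanari [8], and for rotationally invariant designs by Tan et al. [9]. These works compare asymptotic risks when $p$ is proportional to $D$. The gaps proved here are in the order of growth of $p$.

For well-separated jumps, total variation minimization succeeds with $\mathcal O(k\log^2n)$ Gaussian measurements [10]. The closest antecedent of the second row above concerns denoising. Gao et al. [11] showed that monotone piecewise constant signals can be estimated at an iterated-logarithm rate, which isotonic least squares does not attain.

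Two classical ideas lie behind the construction. The singular sets of a convex function are necessarily regular [12], which suggests using a rough model. The rough curve used below is a lacunary curve of Weierstrass type, as in snowflake embeddings [13].

### B. Failure of a Regularizer

A *convex regularizer* is a lower semicontinuous function $f:\mathbb R^D\to\mathbb R\cup\{+\infty\}$ with convex sublevel sets. This includes all closed convex functions and closed convex constraints. Define

$$f_\delta(\mathbf x)=\min_{\|\mathbf z-\mathbf x\|\le\delta}f(\mathbf z).$$

The minimum is attained, and $f_\delta$ is lower semicontinuous.

*Definition 1:* The regularizer $f$ *fails at accuracy $\delta$* on $\mathbf x$ if there is a vector $\mathbf z$ with

$$\mathbf A\mathbf z=\mathbf A\mathbf x,\qquad\|\mathbf z-\mathbf x\|>\delta,\qquad f(\mathbf z)\le f_\delta(\mathbf x).\tag{3}$$

Let $\mathcal L$ be any function that is minimized at zero. It may depend on $\mathbf A$ and $\mathbf x$, and it may be an equality or inequality constraint. Under (3), the cost of $\mathbf z$ in (2) is at most that of every point within distance $\delta$ of $\mathbf x$. Hence (2) either has no solution or has a solution with error greater than $\delta$. A positive weight on $f$ can be absorbed into $\mathcal L$. Failure at one accuracy implies failure at every smaller $\delta$.

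### C. Two Gaussian Estimates

The statistical dimension of a closed convex cone $\mathcal C$ is $\mathrm{sdim}[\mathcal C]=\mathbb E\|\Pi_{\mathcal C}\mathbf g\|^2$, where $\Pi_{\mathcal C}$ is the Euclidean projection.

*Fact 1 ([14, Theorem I]):* Let $\mathcal C\subset\mathbb R^M$ be a closed convex cone, and let $0<\eta<1$. If

$$\mathrm{sdim}[\mathcal C]\ge p+\sqrt{8M\log(4/\eta)},$$

then a uniformly random subspace of codimension $p$ contains a nonzero point of $\mathcal C$ with probability at least $1-\eta$.

For a bounded set $T$, put $\gamma(T)=\mathbb E\sup_{\mathbf v\in T}|\langle\mathbf g,\mathbf v\rangle|$.

*Fact 2 ([15]):* For a Gaussian measurement matrix and $u\ge0$, with probability at least $1-2e^{-u^2}$,

$$\sup_{\mathbf v\in T}\big|\|\mathbf A\mathbf v\|-\|\mathbf v\|\big|\le\frac C{\sqrt p}\Big(\gamma(T)+u\sup_{\mathbf v\in T}\|\mathbf v\|\Big).$$

## III. Lower Bounds for All Convex Regularizers

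In this section, a general lower bound is proved and then applied to two models. The idea is that any regularizer ranks the signals of the model, and that a typical signal has a competitor of no greater cost at a constant fraction of all scales. If the directions to these competitors are nearly orthogonal, convexity forces a large cone of descent directions.

### A. Rough Models

*Definition 2:* Let $\ell$ be a positive integer and $\Lambda\ge1$. A Borel map $\mathbf x:[0,1)\to\mathbb R^D$ is *$(\ell,\Lambda)$-rough* if, whenever $h=|t'-t|$ and $h'=|t''-t|$ satisfy $2^{-\ell}\le h'\le h\le1/2$,

$$\|\mathbf x(t')-\mathbf x(t)\|^2\ge h/\Lambda,\tag{4}$$

$$|\langle\mathbf x(t')-\mathbf x(t),\ \mathbf x(t'')-\mathbf x(t)\rangle|\le\Lambda\,h^{1/4}h'^{\,3/4}.\tag{5}$$

*Theorem 1:* Let $\mathbf x(\mathbf t)=\sum_{i=1}^k\mathbf x_i(t_i)$ for $\mathbf t\in[0,1)^k$. Suppose that each $\mathbf x_i$ is $(\ell,\Lambda)$-rough, and that increments of different $\mathbf x_i$ are orthogonal. There are $c,C>0$, depending only on $\Lambda$, such that the following holds for every fixed convex regularizer $f$ and $p\le ck\ell$ Gaussian measurements. For every $\mathbf t$ outside a set of measure at most $Ce^{-c\ell}$, with probability at least $1-Ce^{-ck\ell}$, the regularizer fails on $\mathbf x(\mathbf t)$ at accuracy

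$$\delta=(32k\Lambda2^\ell)^{-1/2}.$$

*Proof:* Fix an integer $K\ge3$, depending only on $\Lambda$, with

$$4\Lambda^2\sum_{m\ge1}2^{-mK/4}\le\tfrac14.\tag{6}$$

Put $J=\lfloor(\ell-2)/K\rfloor$. If $J=0$, the statement is trivial for large $C$. Otherwise $J\ge\ell/(3K)$. Let $\varphi(\mathbf t)=f_\delta(\mathbf x(\mathbf t))$.

*1) Competitors at many scales.* Draw $\mathbf t$ uniformly and fix an index $i$. Condition on the other coordinates, and on the binary digits of $t_i$ after the first $\ell$. Then $t_i$ is uniform on a grid of $2^\ell$ points, and its digits $b_1,\dots,b_\ell$ are independent fair bits.

Consider the grid points in a dyadic interval of length $2^{1-l}$, where $l\le\ell$. Choose a half of this interval in which the minimum of $\varphi$ over these points is attained, and call the other half *dominated*.

A level $l\in\{K,2K,\dots,JK\}$ is called *active* if $t_i$ lies in the dominated half of its interval of length $2^{1-l}$, and $b_{l+1}\ne b_{l+2}$. Given $b_1,\dots,b_{l-1}$, this has probability $1/4$, and it is decided by the next three digits. The number of active levels is therefore binomial with parameters $J$ and $1/4$. By Hoeffding's inequality it is below $J/8$ with probability at most $e^{-J/32}$.

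At an active level, the other half contains a point $t_i'$ such that replacing $t_i$ by $t_i'$ does not increase $\varphi$. The condition $b_{l+1}\neq b_{l+2}$ keeps $t_i$ at distance at least $2^{-l-2}$ from the endpoints of its own half. Thus

$$2^{-l-2}\le|t_i'-t_i|\le2^{1-l}.\tag{7}$$

By Markov's inequality, outside a set of $\mathbf t$ of measure $2e^{-J/32}$, at least half of the indices $i$ have at least $J/8$ active levels. Fix such a $\mathbf t$ and write $\mathbf x=\mathbf x(\mathbf t)$. The active pairs $(i,l)$ give $M\ge kJ/16$ competitors $\mathbf x+\rho_j\mathbf v_j$, with $\rho_j>0$ and $\|\mathbf v_j\|=1$, such that

$$f_\delta(\mathbf x+\rho_j\mathbf v_j)\le f_\delta(\mathbf x),\qquad j=1,\dots,M.\tag{8}$$

*2) Near orthogonality.* Directions with different indices $i$ are orthogonal. For the same index and levels $l<l'$, (4), (5) and (7) bound the absolute inner product by

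$$\Lambda^2\big(8\cdot2^{l-l'}\big)^{1/4}\le2\Lambda^22^{-(l'-l)/4}.$$

By (6) and Gershgorin's theorem, the Gram matrix of $\mathbf V=[\mathbf v_1,\dots,\mathbf v_M]$ has eigenvalues in $[3/4,5/4]$. Moreover, (4) and (7) give

$$R^2:=\sum_j\rho_j^{-2}\le k\Lambda\sum_{l=1}^{\ell-2}2^{l+2}\le2k\Lambda2^\ell,$$

so that $\delta R\le1/4$.

By (8), there are points $\mathbf z_j$ within distance $\delta$ of $\mathbf x+\rho_j\mathbf v_j$ with $f(\mathbf z_j)\le f_\delta(\mathbf x)$. They do not depend on $\mathbf A$. Let $\mathbf W$ have columns $(\mathbf z_j-\mathbf x)/\rho_j$. Then $\|\mathbf W-\mathbf V\|\le\delta R\le1/4$, and all $M$ singular values of $\mathbf W$ lie in $[1/2,3/2]$.

*3) A large cone.* Let $\mathcal C=\{\mathbf W\mathbf c:\mathbf c\ge0\}$. If $\mathbf c$ is the entrywise positive part of $\mathbf W^T\mathbf g$ and is nonzero, then

$$\|\Pi_{\mathcal C}\mathbf g\|\ge\frac{\langle\mathbf g,\mathbf W\mathbf c\rangle}{\|\mathbf W\mathbf c\|}\ge\frac23\|\mathbf c\|.$$

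Since $\mathbb E\|\mathbf c\|^2=\|\mathbf W\|^2/2\ge M/8$, it follows that $\mathrm{sdim}[\mathcal C]\ge M/18$.

Choose the constant in the theorem so that $p\le kJ/576\le M/36$. The kernel of $\mathbf A$ within the column space of $\mathbf W$ is a uniformly random subspace of codimension $p$. By Fact 1, with probability at least $1-4e^{-M/10368}$, there is a nonzero $\mathbf c\ge0$ with $\mathbf A\mathbf W\mathbf c=\mathbf 0$.

Scale this vector so that $\sum_jc_j/\rho_j=1$. Then

$$\mathbf z=\mathbf x+\mathbf W\mathbf c=\sum_j\frac{c_j}{\rho_j}\mathbf z_j$$

is a convex combination of the $\mathbf z_j$. Hence $f(\mathbf z)\le f_\delta(\mathbf x)$, and also $\mathbf A\mathbf z=\mathbf A\mathbf x$. The Cauchy–Schwarz inequality gives $\|\mathbf c\|\ge1/R$, so $\|\mathbf z-\mathbf x\|\ge1/(2R)\ge2\delta$. This proves (3). ■

Both exceptional probabilities are exponentially small. By a union bound, the conclusion holds simultaneously for any fixed list of $e^{c\ell/2}$ regularizers, with adjusted constants. Selecting one of them after seeing the data therefore does not help.

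### B. A Simultaneously Sparse and Low-Rank Model

Let $s=2L+1\ge3$, and identify $\mathbb R^s$ with $\mathbb R\times\mathbb C^L$. Define

$$\mathbf u(t)=\Big(1,\ \big(2^{-j/2}e^{2\pi\mathrm i2^jt}\big)_{j=0}^{L-1}\Big),\qquad\mathcal Z=\{a\,\mathbf u(t):a,t\in\mathbb R\}.\tag{9}$$

Note that $1\le\|\mathbf u(t)\|\le\sqrt3$ and $\|\mathbf u(t)\|_1\le C$. Put $\omega(h)=\min\{\sqrt h,\ 2^{L/2}h\}$.

*Lemma 1:* If $t$ and $t'$ have distance $h\le1/2$ modulo one, then

$$2\omega(h)\le\|\mathbf u(t')-\mathbf u(t)\|\le\|\mathbf u(t')-\mathbf u(t)\|_1\le C\omega(h).\tag{10}$$

Furthermore, $\mathbf u$ is $(\ell,\Lambda)$-rough for every $\ell\le L$, with an absolute constant $\Lambda$.

*Proof:* Assume $h>0$ and put $\tau=\log_2(1/h)$. The $j$th complex coordinate of the increment has modulus

$$m_j(h)=2^{1-j/2}|\sin(\pi2^jh)|\le2\pi\min\{2^{-j/2},2^{j/2}h\}=2\pi\sqrt h\,2^{-|j-\tau|/2}.$$

Summing the geometric series gives both $\sum_jm_j\le C\sqrt h$ and $\sum_jm_j\le C2^{L/2}h$. This proves the upper bound.

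For the lower bound, take the largest $j\le L-1$ with $2^jh\le1/2$. Then $m_j\ge4\cdot2^{j/2}h$. This is at least $2\sqrt h$ if $j<L-1$, and at least $2\cdot2^{L/2}h$ if $j=L-1$.

For $h\ge2^{-L}$ we have $\omega(h)=\sqrt h$, which gives (4). With $\tau'=\log_2(1/h')$,

$$\sum_jm_j(h)m_j(h')\le4\pi^2\sqrt{hh'}\,2^{-|\tau-\tau'|/4}\sum_j2^{-|j-\tau|/4}\le Ch^{1/4}h'^{\,3/4},$$

which gives (5). ■

The next lemma realizes $\mathcal Z$ as the whole of a model of the form (1).

*Lemma 2:* For $n\ge s^2$, there are a linear isometry $\mathcal M:\mathbb R^s\to\mathbb R^{n\times n}$ and an orthonormal basis $\boldsymbol\Psi$ such that the model (1) with $r=s-1$ equals $\mathcal M[\mathcal Z]$.

*Proof:* Write a point of $\mathbb R^s$ as $(a,(2^{-j/2}\zeta_j)_j)$, and consider the equations

$$|\zeta_0|^2=a^2,\qquad|\zeta_{L-1}|^2=a^2,\qquad a\zeta_{j+1}=\zeta_j^2\quad(0\le j\le L-2).$$

If $a=0$, they force every $\zeta_j$ to vanish. If $a\ne0$, they say that $\zeta_j=ae^{2\pi\mathrm i2^jt}$ for some $t$. Thus $\mathcal Z$ is the common zero set of $s-1$ real quadratic forms $\mathbf z^T\mathbf Q_l\mathbf z$, with $\mathbf Q_l$ symmetric.

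For this construction only, use orthonormal coordinates in which $\sum_l\mathbf Q_l^2$ is diagonal, with entries $d_i$. The linear system

$$(s-2)\alpha_i+\sum_j\alpha_j=1-d_i,\qquad i=1,\dots,s,$$

is nonsingular, and its solution is positive when all $d_i=0$. After scaling down the $\mathbf Q_l$, we may therefore assume that all $\alpha_i>0$.

Let $\mathcal M[\mathbf z]$ be the matrix with $s$ columns whose rows are

$$\sqrt{\alpha_i+\alpha_j}\,(z_i\mathbf e_j-z_j\mathbf e_i)^T\quad(i<j),\qquad\mathbf z^T\mathbf Q_l\quad(1\le l\le s-1).$$

Its squared norm is

$$\sum_iz_i^2\Big(\sum_{j\ne i}(\alpha_i+\alpha_j)+d_i\Big)=\|\mathbf z\|^2.$$

For $\mathbf z\ne\mathbf0$, the first group of rows has kernel $\mathbb R\mathbf z$. The second group annihilates $\mathbf z$ exactly when $\mathbf z\in\mathcal Z$. Hence $\mathcal M[\mathbf z]$ has rank at most $s-1$ if and only if $\mathbf z\in\mathcal Z$. There are at most $s^2$ rows, so the matrix can be padded with zeros to size $n\times n$.

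Let the first $s$ elements of $\boldsymbol\Psi$ be an orthonormal basis of $\mathcal V=\mathcal M[\mathbb R^s]$. Complete them by a uniformly random orthonormal basis of $\mathcal V^\perp$. Every element of $\mathcal V$ is then $s$-sparse.

The projection onto $\mathcal V^\perp$ of the matrices of rank at most $s-1$ is a semialgebraic cone of dimension at most

$$2n(s-1)\le n^2-2s=\dim\mathcal V^\perp-s.$$

Almost every $s$-dimensional subspace of $\mathcal V^\perp$ meets this cone only at the origin. Almost surely, this holds for the span of every set of $s$ random basis elements. Then every $s$-sparse matrix of rank at most $s-1$ lies in $\mathcal V$, and so $\Sigma=\mathcal M[\mathcal Z]$. ■

*Theorem 2:* Let $\Sigma$ be the model of Lemma 2, and let $\mathbf X(t)=\frac12\mathcal M[\mathbf u(t)]\in\Sigma$, whose norm lies in $[1/2,1]$. For $0<\delta<1$, put $b=\min\{s,\log(1/\delta)\}$. Take $p\le cb$ Gaussian measurements and any fixed convex regularizer. For every $t\in[0,1)$ outside a set of measure at most $Ce^{-cb}$, the regularizer fails on $\mathbf X(t)$ at accuracy $\delta$ with probability at least $1-Ce^{-cb}$. In particular, exact recovery requires $\Omega(s)$ measurements.

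*Proof:* By Lemmas 1 and 2, $\mathbf X(t)$ is $(\ell,\Lambda)$-rough for all $\ell\le L$, with $\Lambda$ absolute. For bounded $b$ the statement is trivial. Otherwise

$$\ell=\min\big\{L,\ \lfloor\log_2(1/(32\Lambda\delta^2))\rfloor\big\}\ge b/3,$$

and Theorem 1 with $k=1$ gives failure at an accuracy of at least $\delta$. The last assertion follows by taking $\delta=e^{-s}$. ■

Thus a convex regularizer needs, up to a constant, as many measurements as one would use by ignoring the rank and solving linear equations on the known support.

### C. Signals With Separated Jumps

Let $w\ge4$ be a power of two, and let $n=(2k+1)w$. A partition of $\{1,\dots,n\}$ into intervals is *admissible* if all its intervals have length at least $w$. Let $\mathcal E\subset\mathbb R^n$ consist of the signals that are constant on each interval of some admissible partition.

For $\mathbf t\in[0,1)^k$, let $\mathbf x(\mathbf t)\in\mathcal E$ be the staircase that starts at zero and has a unit jump after each position $(2i-1)w+\lfloor wt_i\rfloor$, $i=1,\dots,k$.

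*Theorem 3:* Take $p\le ck\log w$ Gaussian measurements and any fixed convex regularizer. For every $\mathbf t$ outside a set of measure at most $Cw^{-c}$, the regularizer fails on $\mathbf x(\mathbf t)$ at accuracy $(32k)^{-1/2}$ with probability at least $1-Cw^{-ck}$.

*Proof:* Changing $t_i$ by $h\ge2/w$ adds or subtracts the indicator of an interval whose length lies in $[wh/2,3wh/2]$. These intervals are disjoint for different $i$. After division by $\sqrt w$, an increment has squared norm at least $h/2$. Two increments with $2/w\le h'\le h$ have absolute inner product at most $3h'/2$.

Hence $\mathbf x(\mathbf t)/\sqrt w$ satisfies the assumptions of Theorem 1 with $2^\ell=w/2$ and $\Lambda=2$. Applying that theorem to $f(\sqrt w\,\cdot)$ and rescaling completes the proof. ■

## IV. Algorithm Derivation

In this section, both models are recovered by efficient nonconvex algorithms from far fewer measurements. The observations $\mathbf y=\mathbf A\mathbf x+\mathbf e$ may contain arbitrary noise.

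### A. Multiscale Search for the Sparse and Low-Rank Model

As $\mathcal M$ is an isometry, Gaussian measurements of $\mathcal M[\mathbf x]$ are Gaussian measurements of $\mathbf x\in\mathbb R^s$. Their $p\times s$ matrix, again written $\mathbf A$, is formed in polynomial time. It therefore suffices to recover $\mathbf x\in\mathcal Z$.

For a large absolute integer $Q$ and a target accuracy $0<\delta<1$, define

$$G=\{i2^{-l}:\ i,l\in\mathbb Z,\ |i|\le Q,\ 0\le l\le l_*\},\qquad l_*=\lceil\log_2(Q/\delta^2)\rceil.$$

**Algorithm 1** Multiscale search

- Step 1: Initialize $(a,t)=(0,0)$.
- Step 2: Replace $(a,t)$ by a pair $(a',t')\in(a+G)\times(t+G)$ that minimizes $\|a'\mathbf A\mathbf u(t')-\mathbf y\|$.
- Step 3: After $\lceil\log_2(2/\delta)\rceil$ executions of Step 2, return $\hat{\mathbf X}=\mathcal M[a\mathbf u(t)]$.

The number of arithmetic and trigonometric operations is polynomial in $n$, $p$ and $\log(1/\delta)$.

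*Theorem 4:* Let $\Sigma$ be the model of Lemma 2, and take $p\ge C\log s$ Gaussian measurements. With probability at least $1-2e^{-cp}$, for all $\mathbf X\in\Sigma$ with $\|\mathbf X\|\le1$, all $\|\mathbf e\|\le1$ and all $0<\delta<1$, Algorithm 1 satisfies

$$\|\hat{\mathbf X}-\mathbf X\|\le\delta+6\|\mathbf e\|.$$

On the same event, the measurement map is injective on $\Sigma$.

*Proof:* Write a difference of two points of $\mathcal Z$ as

$$\mathbf v=a\mathbf u(t)-a_*\mathbf u(t_*)=(a-a_*)\mathbf u(t)+a_*(\mathbf u(t)-\mathbf u(t_*)).$$

Its first coordinate is $a-a_*$. Consequently

$$|a-a_*|\le\|\mathbf v\|,\qquad|a_*|\,\|\mathbf u(t)-\mathbf u(t_*)\|\le3\|\mathbf v\|.\tag{11}$$

With (10), this gives $\|\mathbf v\|_1\le C\|\mathbf v\|$. The set $T$ of normalized differences thus has $\gamma(T)\le C\,\mathbb E\|\mathbf g\|_\infty\le C\sqrt{\log s}$. By Fact 2, with the stated probability,

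$$\tfrac12\|\mathbf v\|^2\le\|\mathbf A\mathbf v\|^2\le\tfrac32\|\mathbf v\|^2\qquad\text{for all }\mathbf v\in\mathcal Z-\mathcal Z.\tag{12}$$

This proves injectivity.

Every real $v$ with $|v|\le Q$ lies within $\max\{2|v|/Q,\ 2^{-l_*}\}$ of $G$. To see this, round $v$ at the largest level $l\le l_*$ for which $|v|\le Q2^{-l}$.

Let $\mathbf x=a_*\mathbf u(t_*)$ be the true signal, so that $|a_*|\le1$. Suppose that the current error is $E\le8$. Approximate $a_*-a$, and the shortest difference $t_*-t$ modulo one, by elements of $G$. The function $\omega$ is increasing, and satisfies $\omega(h)\le\sqrt h$ and $\omega(\lambda h)\le\sqrt\lambda\,\omega(h)$ for $\lambda\le1$. By (10) and (11), the resulting candidate has error at most

$$C\big(E/\sqrt Q+2^{-l_*/2}\big)\le E/4+\delta/8,$$

if $Q\ge8$ is sufficiently large.

The selected candidate has no greater residual than this one. By (12), its error $E'$ satisfies

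$$E'\le\sqrt3\,(E/4+\delta/8)+2\sqrt2\,\|\mathbf e\|\le E/2+\delta/4+3\|\mathbf e\|.$$

The initial error is at most one. By induction, the error after $j$ steps is at most $2^{-j}+\delta/2+6\|\mathbf e\|\le8$, which proves the bound. ■

### B. Projected Gradient for Separated Jumps

Starting from $\mathbf x^{(0)}=\mathbf0$, consider

$$\mathbf x^{(j+1)}=\Pi_{\mathcal E}\big[\mathbf x^{(j)}+\mathbf A^T(\mathbf y-\mathbf A\mathbf x^{(j)})\big].\tag{13}$$

A nearest point of $\mathcal E$ is found in $\mathcal O(n^2)$ operations by dynamic programming over the last breakpoint. The contraction argument below is that of Oymak et al. [16]. The iterated logarithm has the same origin as in [11].

*Theorem 5:* Fix $\mathbf x\in\mathcal E$, and take $p\ge Ck\log\log w$ Gaussian measurements. With probability at least $1-2e^{-cp}$, for all $\mathbf e$ and $j$,

$$\|\mathbf x^{(j)}-\mathbf x\|\le2^{-j}\|\mathbf x\|+6\|\mathbf e\|.$$

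*Proof:* Let $T$ be the set of normalized nonzero elements of $\mathcal E-\mathbf x$. Fix an admissible partition for $\mathbf x$. Each $\mathbf v\in T$ is constant on the intervals $I$ of its common refinement with another admissible partition. Writing $g(I)=\sum_{i\in I}g_i$, we have

$$\langle\mathbf g,\mathbf v\rangle^2\le\sum_Ig(I)^2/|I|.\tag{14}$$

An interval with $|I|<w$ must start or end where one of the at most $2k+1$ fixed intervals does. For Gaussian partial sums $S_m$, the maximal inequality gives

$$\mathbb P\Big[\max_{m\le2^b}|S_m|>u2^{b/2}\Big]\le2e^{-u^2/2}.$$

A union bound over $0\le b\le\log_2w$ yields $\mathbb E\max_{m\le w}S_m^2/m\le C\log\log w$. The supremum over $T$ of the contribution of short intervals therefore has expectation at most $Ck\log\log w$.

For the remaining intervals, divide $\{1,\dots,n\}$ into $2k+1$ blocks of length $w$. Let $H_B$ be the largest $|g(I')|$ over subintervals $I'$ of a block $B$. Doob's inequality gives $\mathbb EH_B^2\le16w$. An interval with $|I|\ge w$ meets at most $3|I|/w$ blocks, so

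$$g(I)^2/|I|\le\frac3w\sum_{B:\,B\cap I\ne\emptyset}H_B^2.$$

Each block meets at most two disjoint intervals of length at least $w$. Their total contribution to (14) is thus at most $(6/w)\sum_BH_B^2$, whose expectation is at most $Ck$. Hence $\gamma(T)^2\le Ck\log\log w$.

Apply Fact 2 to $(T+T)\cup(T-T)$. By polarization, with the stated probability,

$$|\langle\mathbf v,(\mathbf I-\mathbf A^T\mathbf A)\mathbf v'\rangle|\le\tfrac14\qquad\text{for all }\mathbf v,\mathbf v'\in T.$$

In particular $\|\mathbf A\mathbf v\|^2\le5/4$ on $T$. Put $\mathbf h_j=\mathbf x^{(j)}-\mathbf x$. Since $\mathbf x$ is a candidate in the projection (13),

$$\|\mathbf h_{j+1}\|^2\le2\langle\mathbf h_{j+1},(\mathbf I-\mathbf A^T\mathbf A)\mathbf h_j+\mathbf A^T\mathbf e\rangle.$$

It follows that $\|\mathbf h_{j+1}\|\le\frac12\|\mathbf h_j\|+3\|\mathbf e\|$, and iteration completes the proof. ■

## V. Analysis of the Gap

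### A. A Matching Bound for Gaussian Measurements

The dependence on $\delta$ in Theorem 2 is optimal. This follows from a bound for arbitrary models, which iterates the normal cone argument used for vertex-transitive polytopes in [4].

*Proposition 1:* Suppose that a set $\Sigma\subset\mathbb R^D$ is covered by $N$ balls of radius $\delta$. There is a convex $f:\mathbb R^D\to\mathbb R$ with the following property. For each $\mathbf x\in\Sigma$ and $p\ge C\log(2N)$ Gaussian measurements, with probability at least $1-2e^{-cp}$, the problem

$$\min_{\mathbf z}f(\mathbf z)\quad\text{s.t.}\quad\|\mathbf A\mathbf z-\mathbf A\mathbf x\|\le2\delta$$

has a solution, and every solution is within distance $9\delta$ of $\mathbf x$.

*Proof:* Among $j$ distinct points, one is the unique maximizer of $\langle\mathbf g,\cdot\rangle$ with probability at least $1/j$. Remove such a point repeatedly from the set of centers. This orders the centers as $\mathbf x_1,\dots,\mathbf x_N$ so that each open set

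$$\{\mathbf a:\langle\mathbf a,\mathbf x_i-\mathbf x_j\rangle<0\text{ for all }i<j\}$$

contains a compact set $B_j$ of Gaussian measure at least $1/(2N)$.

The convex function $q_j(\mathbf z)=\max_{\mathbf a\in B_j}\langle\mathbf a,\mathbf z-\mathbf x_j\rangle$ vanishes at $\mathbf x_j$ and is negative at all earlier centers. Choose successively $\beta_j$, and then $\lambda_j>0$, so large that for all $i<j$,

$$\beta_j\ge\beta_i+\lambda_iq_i(\mathbf x_j),\qquad\beta_j+\lambda_jq_j(\mathbf x_i)\le\beta_i.$$

Let $f=\max_j(\beta_j+\lambda_jq_j)$. Then $f(\mathbf x_j)=\beta_j$. Moreover, $f(\mathbf z)\le f(\mathbf x_j)$ implies that $\mathbf z-\mathbf x_j$ lies in the cone

$$\mathcal C_j=\{\mathbf h:\langle\mathbf a,\mathbf h\rangle\le0\text{ for all }\mathbf a\in B_j\}.$$

On the intersection $T_j$ of $\mathcal C_j$ with the unit ball, $\langle\mathbf g,\mathbf h\rangle\le\mathrm{dist}(\mathbf g,B_j)$. Gaussian concentration gives $\mathbb E\,\mathrm{dist}(\mathbf g,B_j)\le\sqrt{2\log(2N)}$. Hence $\gamma(T_j)\le2\sqrt{2\log(2N)}$.

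Choose $j$ with $\|\mathbf x-\mathbf x_j\|\le\delta$. By Fact 2, with the stated probability, $\mathbf x_j$ is feasible and $\|\mathbf A\mathbf h\|\ge\|\mathbf h\|/2$ on $\mathcal C_j$. The feasible points with $f(\mathbf z)\le f(\mathbf x_j)$ then form a nonempty compact set within distance $8\delta$ of $\mathbf x_j$. ■

By (10), the part of $\mathcal Z$ in the unit ball is covered by $C\delta^{-3}$ balls of radius $\delta$. Also, $s$ measurements suffice when $f$ is the constraint to the subspace $\mathcal V$. Together with Theorem 2, this shows that the best convex regularizer for the signals of norm at most one in that model needs

$$\Theta\big(\min\{s,\log(1/\delta)\}\big)$$

measurements for small $\delta$. The number in Theorem 4 does not depend on $\delta$.

More generally, suppose that a subset of the unit ball has a linear embedding into $\mathbb R^m$ with bounded distortion. A volume comparison gives $N\le(C/\delta)^m$, with $C$ depending on the distortion. With Gaussian measurements, convexity therefore costs at most a factor of order $\log(1/\delta)$.

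### B. Matrix Completion

No such logarithmic bound holds when individual entries are observed.

*Theorem 6:* For every even $n$, there is a set $\Sigma$ of $56n^6$ matrices of size $n\times n$, with rank at most two and entries bounded by two, that has the following properties.

1. If $\mathcal A$ observes at least one entry in the upper half and one in the lower half, then $\|\mathbf X-\mathbf X'\|\le2n\|\mathcal A[\mathbf X-\mathbf X']\|$ for all $\mathbf X,\mathbf X'\in\Sigma$.
2. For every convex regularizer, there are a matrix $\mathbf X\in\Sigma$ and an entry such that the regularizer fails on $\mathbf X$ at accuracy $1/(112n^7)$ whenever that entry is not observed.

*Proof:* Let $N=56n^6$ and $\epsilon=1/N$. Let $\mathbf B(t)$ be the rank-one matrix whose entries equal $\cos t+\sin t$ in the upper half and $\cos t-\sin t$ in the lower half. Let $\mathbf S_j$ run with period $2n^2$ through the matrices that have a single nonzero entry, equal to $\pm1$. Define $\Sigma$ by

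$$\mathbf X_j=\mathbf B(t_j)+\epsilon\mathbf S_j,\qquad t_j=2\pi j/N,\qquad1\le j\le N.$$

For $j\ne j'$, let $d=|e^{\mathrm it_j}-e^{\mathrm it_{j'}}|\ge4\epsilon$. The two observed entries of the difference have norm at least $\sqrt2d-2\epsilon\ge0.9d$. The whole difference has norm at most $nd+2\epsilon\le1.25nd$. This proves the first property.

The points of $\Sigma$ with a given $\mathbf S_j$ form a regular polygon with $N/(2n^2)$ vertices. For every $t$, its convex hull contains $(1-\theta)\mathbf B(t)+\epsilon\mathbf S_j$, where

$$\theta=1-\cos(2\pi n^2/N)\le2\pi^2n^4/N^2.$$

Hence the convex hull of $\Sigma$ contains the entrywise $\ell_1$ ball of radius $\epsilon$ about $(1-\theta)\mathbf B(t)$. Since

$$\theta\|\mathbf B(t)\|_1\le2\sqrt2\pi^2n^6/N^2\le\epsilon/2,$$

it also contains the Frobenius ball of radius $\delta=\epsilon/(2n)=1/(112n^7)$ about $\mathbf B(t)$.

Let $\mathbf X_j$ maximize $f_\delta$ over $\Sigma$. Every point of $\Sigma$ can be moved by at most $\delta$ to a point where $f\le f_\delta(\mathbf X_j)$. This changes the support function by at most $\delta$ in each unit direction. The convex hull of the moved points therefore still contains $\mathbf B(t_j)$, so $f(\mathbf B(t_j))\le f_\delta(\mathbf X_j)$.

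The matrix $\mathbf B(t_j)$ differs from $\mathbf X_j$ in only one entry, and by $\epsilon>\delta$. If that entry is not observed, (3) holds. ■

With $p$ independent uniformly chosen entries, a search through $\Sigma$ recovers every matrix with probability at least $1-2^{1-p}$. Any fixed convex regularizer recovers its worst matrix with probability at most $p/n^2$.

### C. Regularizers That Depend on the Measurements

The independence assumption cannot be removed. Let $\Sigma$ be compact and let $\mathbf A$ be injective on $\Sigma$. Define

$$f_{\mathbf A}(\mathbf z)=\min\Big\{\int\|\mathbf A\mathbf x\|^2d\mu(\mathbf x):\ \mu\text{ is a probability measure on }\Sigma\text{ with mean }\mathbf z\Big\},$$

with value $+\infty$ outside the convex hull of $\Sigma$. This function is closed and convex. Jensen's inequality gives $f_{\mathbf A}(\mathbf z)\ge\|\mathbf A\mathbf z\|^2$. Equality requires $\mathbf A\mathbf x$ to be constant under $\mu$, so it holds exactly when $\mathbf z\in\Sigma$. Every signal of the model is thus the unique minimizer of $f_{\mathbf A}$ under its own measurements.

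The penalty of [1] is nonconvex, and it also depends on $\mathbf A$. For the models of this paper, a regularizer must have at least one of these two features to go below the lower bounds.

## VI. Conclusion

It has been proved that measurement-independent convex regularization can need exponentially more Gaussian measurements than an efficient nonconvex algorithm, even when the cost of evaluating the regularizer is ignored. This occurs for exact recovery of simultaneously sparse and low-rank matrices in a constructed basis, where the dependence on the accuracy has been determined up to constants. The same argument gives an unbounded gap for signals with separated jumps.

The cone (9) is defined by few quadratic equations, but its degree is exponential in $s$. It remains open whether algebraic models of small dimension and small degree always admit a convex regularizer with nearly optimal exact recovery.
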